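# Approximating Minimum-Peak-Cost Flows Over Time Without Temporal Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak cost of a flow over time measures how much of a reusable resource the flow occupies at its busiest moment. Earlier work on this objective concentrates on temporally repeated flows, which can be a factor $\Omega(T)$ more expensive than necessary for time horizon $T$. We study the unrestricted Minimum-Peak-Cost Flow problem (MPCF) with one source, one sink, fractional flow rates and free storage at nodes.

We give a deterministic polynomial-time algorithm with approximation ratio $\min\{2\ln(T/\tau_0)+4,\ 6k\}$. Here $k$ is the number of arcs with positive cost and positive transit time, and $\tau_0$ is the least transit time among them. The algorithm works on arbitrary networks and respects the time horizon, the demand and all capacities exactly. Its flow rates are piecewise polynomial. We also show that MPCF has no FPTAS unless $\mathcal P=\mathcal{NP}$, even on series-parallel networks with unit capacities and costs in $\{0,1\}$.

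**Keywords:** Flows over time, Peak cost, Approximation algorithms, Time discretisation

## 1 Introduction

In a flow over time, flow needs a prescribed transit time to cross each arc. While it travels, it may occupy a vehicle or a member of staff, who becomes available again afterwards. The size of the required fleet or workforce is then determined by the busiest moment. Anapolska et al. [1] formalise this quantity as the *peak cost*. They define MPCF as the problem of delivering a given demand within a given time horizon at minimum peak cost.

Both [1] and the subsequent work of Anapolska, Büsing and Schieren [2] restrict the solutions to temporally repeated flows, partly because the structure of general solutions is not understood. The restriction is expensive. On a network with four nodes and one arc of positive cost, it raises the optimum by a factor of $T/2-1$ [1, Lemma 5]. The unrestricted problem can be solved as a linear programme (LP) in the time-expanded network, but this LP has exponential size. We ask whether good unrestricted flows can be described and found efficiently.

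**Related work.** Ford and Fulkerson compute maximum flows over time in polynomial time [8]. Minimising the total cost is $\mathcal{NP}$-hard [12], and PP-hard even on a fixed graph [11]. Schlöter and Weismantel study the structure of minimum-cost maximum flows for long horizons [15]. For the peak cost, finding an optimal temporally repeated flow is strongly $\mathcal{NP}$-hard with integral [1] and with fractional rates [2]. The fractional problem is polynomial for long horizons and for unit-cost series-parallel networks [1, 2]. We know of no earlier polynomial-time approximation algorithm for unrestricted MPCF with general costs.

The standard approximation tool for flows over time is the condensed time-expanded network of Fleischer and Skutella [7], which requires a slightly longer horizon. Such a relaxation can change the peak cost by an unbounded factor. In the example above, one more unit of time or one less unit of demand lowers the optimum to zero.

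Several ingredients of our proof have precedents. Averaging a flow over time is central to [7]. Non-uniform time grids are used for fluid networks in [6], and adaptive grid refinement in [3]. Our smoothing operator is an edge-preserving diffusion in the spirit of Perona and Malik [14]. Its use is guided by the link between order-preserving and nonexpansive maps due to Crandall and Tartar [4]. Our last step solves a nonlinear analogue of the clearing problem of Eisenberg and Noe [5].

**Our contribution.** We work in the model of [1], with fractional rates and free storage, which Section 2 recalls. Section 3 rules out an FPTAS unless $\mathcal P=\mathcal{NP}$. Our main result, Theorem 5.1, is a polynomial-time algorithm with ratio

$$\rho:=\min\{2\ln(T/\tau_0)+4,\ 6k\}$$

that relaxes no constraint. Thus flows of polynomial encoding length come within a factor $O(\log T)$ of the optimum, whereas temporally repeated flows can lose $\Omega(T)$.

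The proof has two parts. Section 4 shows that a dual solution which varies little within each cell of a time grid cannot exclude all cheap piecewise polynomial rates. Section 5 uses this to find a sufficient grid of polynomial size, and converts the resulting rates into a feasible flow.

## 2 Notation and definitions

A network is a digraph $G=(V,A)$ with source $s$, sink $t$, capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N_0$ and costs $c_a\in\mathbb N_0$. We are also given a horizon $T\in\mathbb N$ and a demand $D\in\mathbb N$. Numbers are encoded in binary, and $N$ is the input length. We write

$$n=|V|,\qquad V^\circ=V\setminus\{s,t\},\qquad U=\sum_a u_a,\qquad C=\sum_a c_a\tau_au_a.$$

An arc is *costly* if $c_a\tau_a>0$. There are $k$ costly arcs, and $\tau_0$ is their least transit time.

**Definition 2.1 (Schedules and flows).** A *schedule* $h$ consists of measurable rates $h_a\colon\mathbb R\to[0,u_a]$ that vanish outside $[0,T-\tau_a)$. With $H_a(\theta)=\int_{-\infty}^\theta h_a$, its *excess* is

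$$\operatorname{ex}_h(v,\theta)=\sum_{a\in\delta^-(v)}H_a(\theta-\tau_a)-\sum_{a\in\delta^+(v)}H_a(\theta).$$

A *flow* is a schedule $f$ with $\operatorname{ex}_f(v,\cdot)\ge0$ for $v\ne s$ and $\operatorname{ex}_f(v,T)=0$ for $v\in V^\circ$. Its value is $|f|=\operatorname{ex}_f(t,T)$.

**Definition 2.2 (Peak cost).** The *load* of an arc is $\operatorname{load}_a(h,\theta)=\int_{\theta-\tau_a}^{\theta}h_a$. We set

$$c(h,\theta)=\sum_a c_a\operatorname{load}_a(h,\theta),\qquad c^{\max}(h)=\max_\theta c(h,\theta).$$

**Definition 2.3 (MPCF).** Find a flow $f$ with $|f|\ge D$ that minimises $c^{\max}(f)$. The minimum is denoted by OPT.

The maximum flow value $D^{\max}$ is an integer, and a temporally repeated flow attaining it can be computed in polynomial time [8]. We assume $D\le D^{\max}$. Since waiting is free, flow never needs to revisit a node. We therefore delete loops, arcs entering $s$ or leaving $t$, arcs with $\tau_a\ge T$, and then all nodes on no $s$-$t$ walk.

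For $\theta\in\mathbb Z$, we call $[\theta,\theta+1)$ *step* $\theta$. Averaging rates over steps preserves excesses and costs at integer times and makes them linear in between. Hence we assume that all rates are constant on steps. A schedule is *piecewise polynomial* if it is given by a list of intervals of steps for each arc and, for each interval, a rational polynomial expressing $h_a(\theta)$ in terms of $\theta$.

A *cut* is a vector $\beta\in\mathbb R^V$ with $\beta_s=0$ and $\beta_t=T$. Using oriented integrals, define

$$\langle\beta,h\rangle:=\sum_{a=(v,w)}\int_{\beta_v}^{\beta_w-\tau_a}h_a=\sum_{v\in V}\operatorname{ex}_h(v,\beta_v),$$

$$\operatorname{val}(h):=\min_\beta\langle\beta,h\rangle=\operatorname{ex}_h(t,T)+\sum_{v\in V^\circ}\min_\theta\operatorname{ex}_h(v,\theta).$$

The function val is concave, and $\operatorname{val}(f)=|f|$ for flows. The minimum is attained by a cut in $\{0,\dots,T\}^V$.

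A *random cut* $\pi$ is a distribution on the cuts in $\{0,\dots,T\}^V$. With $\pi_v(\theta)=\Pr[\beta_v\le\theta]$, the expectation of $\langle\beta,h\rangle$ is

$$\langle\pi,h\rangle=\sum_{a=(v,w)}\sum_{\theta\in\mathbb Z}h_a(\theta)\bigl(\pi_v(\theta)-\pi_w(\theta+\tau_a)\bigr).\tag{1}$$

## 3 Complexity of MPCF

MPCF is solvable in pseudo-polynomial time, so one might hope for an FPTAS. We show that even the optimal value is unlikely to admit one.

**Theorem 3.1.** *Unless $\mathcal P=\mathcal{NP}$, OPT cannot be approximated within $1+\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$. Under the Exponential Time Hypothesis (ETH), time $g(\varepsilon)N^{O(1)}$ is impossible for every function $g$. Both statements hold for series-parallel networks with unit capacities, costs in $\{0,1\}$ and $D=D^{\max}$.*

*Proof.* Given nonempty finite sets $S_1,\dots,S_r\subseteq\mathbb N_0$ and $B\in\mathbb N$, we ask whether $B\in S_1+\dots+S_r$. Let $W=1+B+\sum_i\max S_i$, $q=2+\sum_i|S_i|$ and $T=4W(q+2)$.

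The network has parallel *lanes* $0,\dots,r$. Each consists of an arc leaving $s$, two parallel routes, and an arc entering $t$. The first and last arcs have transit time 1, and both $s$-$t$ paths of a lane have transit time $T-W$. There is also one extra $s$-$t$ path of transit time $T-1$. All capacities are 1, and $D=(r+1)W+1=D^{\max}$.

A flow of value $D$ saturates the first and last arc of each lane in all $W$ usable steps, so it never waits. It is therefore described by the fractions $x_i(\theta)\in[0,1]$, for $0\le\theta<W$, that take the first route of lane $i$ after departing in step $\theta$. Every choice of fractions is feasible.

A *toll at position $o$* is an arc of cost 1 and transit time 1 whose tail has distance $o$ from $s$. Flow departing in step $\theta$ pays for it at the integer time $o+\theta+1$. All other arcs are free. We create the following $q$ pairs of tolls, each with its own offset $o\in\{4W,8W,\dots,4qW\}$.

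- Put tolls at $o$ on the extra path and on the second route of lane 0. At time $o+1$ they cost $2-x_0(0)$.
- For each $i\ge1$ and $\sigma\in S_i$, put a toll at $o+\sigma$ on the first route of lane $i-1$, and one at $o$ on the second route of lane $i$. At time $o+\sigma+\theta+1$ they cost $x_{i-1}(\theta)+1-x_i(\theta+\sigma)$, for $0\le\theta<W-\sigma$.
- Put a toll at $o+B$ on the extra path and one at $o$ on the first route of lane $r$. At time $o+B+1$ they cost $1+x_r(B)$.

At all other integer times, at most one toll carries flow.

If $B\notin S_1+\dots+S_r$, let $x_i$ be the indicator of $S_1+\dots+S_i$, with $x_0$ the indicator of $\{0\}$. The peak cost is then 1. Otherwise, follow the partial sums of a representation of $B$. The corresponding $r+2$ costs add up to $r+3$, so $\mathrm{OPT}\ge1+1/(r+2)$.

Sets of the form $\{0,\sigma\}$ give Subset Sum, which proves the first statement. Under ETH, Subset Sum with $m$ numbers of $O(m)$ bits requires time $2^{\Omega(m)}$. This follows from sparsification [10] and the standard reduction from 3-SAT. Split the numbers into $r$ groups of nearly equal size, and let $S_i$ contain the subset sums of group $i$. An algorithm as in the second statement would take time $2^{O(m/r)}$ for every fixed $r$, a contradiction. □

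## 4 Piecewise polynomial schedules

By LP duality, a polyhedral class of schedules contains one of large value if each random cut is crossed by enough flow in *some* schedule of the class. In this section we construct such a schedule for one given random cut. The construction is used only in the analysis.

Assume $k\ge1$, so that $T\ge2$. Fix $\varepsilon\in(0,1]$ and an integer $d\ge4$, and set

$$\zeta=2^{-d},\quad L=\lceil\log_2T\rceil,\quad R=dL,\quad b=\frac{\varepsilon}{2d},\quad \kappa=\frac{\varepsilon b}{24R},\quad \eta=\frac{\kappa^2}{4}.$$

A nondecreasing function $p\colon\mathbb Z\to[0,1]$ is *flat* on $I=\{i,\dots,i'\}$ if

$$p(i')-p(i)\le\eta\bigl(\min\{p(i),1-p(i')\}+\zeta\bigr).$$

Flatness passes to subintervals and to convex combinations.

We divide any interval $I$ of at most $T$ steps into $O(dL)$ *pieces* as follows. Each piece is either a single step, or has some length $l$ and lies in $I$ together with all steps within distance $16dl$ of it. Such a division is obtained by letting the lengths grow geometrically from both ends of $I$.

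**Lemma 4.1.** *Let $f$ be a flow and $\pi$ a random cut. For each arc $a=(v,w)$, let the steps $0,\dots,T-\tau_a-1$ be partitioned into intervals on which both $\pi_v$ and $\pi_w(\cdot+\tau_a)$ are flat. Then there is a schedule $h$, polynomial of degree less than $d$ on each piece of these intervals, such that*

$$\langle\pi,h\rangle\ge|f|-8\zeta TU,\qquad c^{\max}(h)\le e^{4\varepsilon}\rho_0\,c^{\max}(f)+6\zeta C,$$

*where $\rho_0=\min\{2+2\ln(2T/\tau_0),\,5k\}$. The schedule does not depend on the costs.*

The proof occupies the rest of this section. We transform $\pi$ into another distribution of cuts, across which $f$ still sends at least $|f|$. Differentiating the transformation then turns $f$ into the required schedule.

### 4.1 Transforming the cut

Let $Y$ and $\xi$ be independent with densities $\ell_1$ and $\ell_b$, where $\ell_b(x)=e^{-|x|/b}/(2b)$. Let $\varphi$ and $\Phi$ be the density and distribution function of $Y+\xi$. Put $z=\Phi^{-1}$, with $z(0)=-\infty$ and $z(1)=\infty$, and let $m(q)=\min\{q,1-q\}$.

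The function $\ln\varphi$ is 1-Lipschitz, as $\ln\ell_1$ is. Moreover,

$$\varphi(x)\ge\frac{\ell_1(x)}{1+b},\qquad z'(q)\le\frac2{m(q)}.\tag{2}$$

The first bound follows from $\mathbb E e^{-|\xi|}=1/(1+b)$. For $x\le0$ we have $\Phi(x)\le\frac12\mathbb Ee^{x-\xi}=\ell_1(x)/(1-b^2)\le2\varphi(x)$. By symmetry, this gives the second bound.

Let $p\colon\mathbb Z\to[0,1]$ be the distribution function of a bounded integer random variable. Define

$$J(q,q')=\operatorname{sgn}(q'-q)\,\min\Bigl\{|q'-q|,\ \kappa\bigl(\kappa\bar m-|q'-q|\bigr)_+\Bigr\},\qquad \bar m=\min\{m(q),m(q')\}.$$

This function is continuous, piecewise linear and antisymmetric. It equals $q'-q$ if $|q'-q|\le\kappa^2\bar m/2$, and it vanishes if $|q'-q|\ge\kappa\bar m$.

Let $e_1,\dots,e_R$ list the numbers $1,2,4,\dots,2^{L-1}$ in increasing order, each $d$ times. Starting from $\psi_0=p$, set

$$\psi_r(\theta)=\psi_{r-1}(\theta)+\frac14\sum_{\theta'=\theta\pm e_r}J\bigl(\psi_{r-1}(\theta),\psi_{r-1}(\theta')\bigr).$$

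Each new value is a convex combination of three old ones. A value $q$ changes by at most $\kappa^2m(q)/2$. Hence the values 0 and 1 are fixed, and on the interval $\Theta=\{\theta:0<p(\theta)<1\}$ all values remain in $(0,1)$. By (2),

$$|z(\psi_r(\theta))-z(\psi_{r-1}(\theta))|\le2\kappa^2\qquad(\theta\in\Theta).\tag{3}$$

Write $z_\theta=z(\psi_R(\theta))$, and define the smoothed quantile

$$Q_p(y)=\sum_{\theta\in\mathbb Z}\bigl(\mathbb 1_{\theta\ge0}-\Pr[\xi\le z_\theta-y]\bigr).$$

Two properties follow from the definition. First, $Q_{p(\cdot+\tau)}=Q_p-\tau$. Second, if $p$ jumps from 0 to 1 at $i$, then $Q_p\equiv i$. Thus $\gamma_v:=Q_{\pi_v}(Y)$ defines a cut. With $F_a(\theta)=\int_{-\infty}^\theta f_a$, we get

$$\sum_{a=(v,w)}\mathbb E\bigl[F_a(\gamma_w-\tau_a)-F_a(\gamma_v)\bigr]\ge|f|.\tag{4}$$

### 4.2 Transforming the flow

Fix an arc $a=(v,w)$. Apply the construction to

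$$p^\lambda=(1-\lambda)\,\pi_w(\cdot+\tau_a)+\lambda\,\pi_v,\qquad\lambda\in[0,1],$$

and abbreviate $Q=Q_{p^\lambda}$. The set $\Theta$ is the same for all $\lambda\in(0,1)$, and $p^0=p^1$ outside it. Each $\psi_r(\theta)$ is piecewise linear in $\lambda$. Dots denote derivatives in $\lambda$, and we ignore the finitely many breakpoints. The chain rule gives

$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E F_a(Q(Y))=-\sum_{\theta\in\Theta}X(\theta)\dot\psi_R(\theta),\qquad X(\theta):=\int\frac{\ell_1(y)\ell_b(z_\theta-y)}{\varphi(z_\theta)}f_a(Q(y))\,\mathrm dy.$$

The fraction is a probability density in $y$, and its logarithm is $(2/b)$-Lipschitz in $z_\theta$. Applying this to $f_a$ and to $u_a-f_a$ shows that $0\le X\le u_a$ and

$$|X(\theta')-X(\theta)|\le\bigl(e^{2|z_{\theta'}-z_\theta|/b}-1\bigr)\min\{X(\theta),u_a-X(\theta)\}.\tag{5}$$

Next we differentiate the recursion. For $\theta,\theta'\in\Theta$ at distance $e_r$, the current linear piece of $J$ gives

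$$\frac{\mathrm d}{\mathrm d\lambda}J\bigl(\psi_{r-1}(\theta),\psi_{r-1}(\theta')\bigr)=\omega(\theta',\theta)\dot\psi_{r-1}(\theta')-\omega(\theta,\theta')\dot\psi_{r-1}(\theta).$$

Both coefficients are 1 on the piece $J=q'-q$, and have absolute value at most $2\kappa$ otherwise. By (2), they vanish unless the two arguments of $J$ have $z$-values within $2\kappa$ of each other. Pairs with a member outside $\Theta$ contribute nothing.

By antisymmetry of $J$, every $g\colon\Theta\to\mathbb R$ satisfies $\sum g\,\dot\psi_r=\sum(M_rg)\,\dot\psi_{r-1}$, where

$$(M_rg)(\theta)=g(\theta)+\frac14\sum_{\theta'=\theta\pm e_r\in\Theta}\omega(\theta,\theta')\bigl(g(\theta')-g(\theta)\bigr).$$

Define $h_a^\lambda=M_1\cdots M_RX$ on $\Theta$, and $h_a^\lambda=0$ elsewhere. Since $\mathbb EF_a(Q(Y))$ is continuous on $[0,1]$, integration yields

$$\mathbb E\bigl[F_a(\gamma_w-\tau_a)-F_a(\gamma_v)\bigr]=\sum_\theta\bigl(p^1(\theta)-p^0(\theta)\bigr)\int_0^1h_a^\lambda(\theta)\,\mathrm d\lambda.\tag{6}$$

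We claim that $h_a^\lambda$ respects the capacity. Each $M_r$ has row sums 1 and absolute row sums at most $1+2\kappa$. Any product of at most $R$ of these matrices therefore has row sums 1 and absolute row sums at most 2.

Suppose that entry $(\theta,\theta')$ of $M_1\cdots M_R$ is nonzero. Following a chain of nonzero entries and using (3) gives

$$|z_{\theta'}-z_\theta|\le2R\kappa+4R\kappa^2\le\varepsilon b/8.$$

As $2(e^{\varepsilon/4}-1)\le\varepsilon$, inequality (5) implies $|h_a^\lambda-X|\le\varepsilon\min\{X,u_a-X\}$. Hence, on $\Theta$,

$$0\le h_a^\lambda\le u_a,\qquad h_a^\lambda\le(1+\varepsilon)X.\tag{7}$$

### 4.3 Bounding the cost

By (2), $\ell_1(y)/\varphi(z_\theta)\le(1+b)e^{|z_\theta-y|}$. The range $|z_\theta-y|>\varepsilon$ therefore contributes at most $\frac{1+b}{1-b}e^{\varepsilon-2d}u_a\le\zeta u_a$ to $X(\theta)$. Together with (7), this gives

$$h_a^\lambda(\theta)\le e^{3\varepsilon}g_a^\lambda(\theta)+2\zeta u_a,\qquad g_a^\lambda(\theta):=\int K(\theta,x)f_a(x)\,\mathrm dx.\tag{8}$$

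Here we have substituted $x=Q(y)$ and set

$$K(\theta,Q(y))=\frac{\ell_b(z_\theta-y)}{Q'(y)},\qquad Q'(y)=\sum_{\theta'\in\Theta}\ell_b(z_{\theta'}-y).$$

We put $K=0$ if $\theta\notin\Theta$ or if $x$ is outside the range of $Q$. The kernel $K$ has three properties.

1. $\int K(\theta,x)\,\mathrm dx\le1$ and $\sum_\theta K(\theta,x)\le1$.
2. $K(\theta,\cdot)$ is unimodal.
3. $K(\theta,x)\le e^\varepsilon/|x-x'|$ for every $x'\in[\theta,\theta+1]$.

Property 1 is immediate. For Property 2, note that $\ln Q'$ is $(1/b)$-Lipschitz, while $\ln\ell_b(z_\theta-y)$ falls with slope exactly $1/b$ as $y$ moves away from $z_\theta$.

For Property 3, let $\theta\in\Theta$. The definition of $Q$ gives

$$\theta+1-Q(y)\le\sum_{\theta'\in\Theta,\ \theta'\le\theta}\Pr[\xi\le z_{\theta'}-y].$$

For these $\theta'$, monotonicity of $p^\lambda$ and (3) imply $z_{\theta'}\le z_\theta+\varepsilon b$. Furthermore,

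$$\ell_b(x_1)\Pr[\xi\le x_2]\le e^\varepsilon\ell_b(x_2)\qquad\text{whenever }x_2\le x_1+\varepsilon b.$$

Indeed, for $x_2\le0$ the probability equals $b\,\ell_b(x_2)$, and for $x_2>0$ we have $|x_1|\ge x_2-\varepsilon b$. Summing gives $\ell_b(z_\theta-y)(\theta+1-Q(y))\le e^\varepsilon Q'(y)$. The symmetric argument bounds $Q(y)-\theta$, and Property 3 follows.

Now restrict $g_a^\lambda$ to $[0,T-\tau_a)$ and consider its load on a costly arc at time $\theta$. This is a double integral over $x'\in[\theta-\tau_a,\theta]$ and $x\in[0,T]$. For any $r\le\tau_a/2$, Property 1 bounds the contribution of the pairs with $|x-x'|\le r$ by

$$\int_{\theta-\tau_a-r}^{\theta+r}f_a\le\operatorname{load}_a(f,\theta-r)+\operatorname{load}_a(f,\theta+r).\tag{9}$$

We bound the remaining pairs in two ways.

*First bound.* Take $r=\tau_0/2$ on all costly arcs. By Property 3, the remaining pairs contribute at most

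$$e^\varepsilon\int_{r\le|y|\le T}\frac{\operatorname{load}_a(f,\theta+y)}{|y|}\,\mathrm dy.$$

Add (9), multiply by $c_a$ and sum over the arcs. The result is at most $e^\varepsilon(2+2\ln(2T/\tau_0))\,c^{\max}(f)$.

*Second bound.* Take $r=\tau_a/2$, and let $B_a$ be the largest load of $f$ on $a$. On the remaining pairs, $K$ agrees with $\min\{K,2e^\varepsilon/\tau_a\}$. By Property 2, the superlevel sets of this function are intervals. The integral of $f_a$ over an interval of length $l$ is at most $(l/\tau_a+1)B_a$.

Integrating over the levels and using Property 1 bounds the remaining rate by $(1+2e^\varepsilon)B_a/\tau_a$. With (9), the load is at most $5e^\varepsilon B_a$. Since $c_aB_a\le c^{\max}(f)$, the cost is at most $5ke^\varepsilon c^{\max}(f)$.

None of these load bounds depends on $\lambda$. Hence the restricted rates $\int_0^1g_a^\lambda\,\mathrm d\lambda$ have peak cost at most $e^\varepsilon\rho_0\,c^{\max}(f)$.

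### 4.4 Passing to polynomials

For $\theta<0$ and for $\theta\ge T-\tau_a$ we have $p^1(\theta)\le p^0(\theta)$. Discarding these steps cannot decrease the right-hand side of (6).

Let $I=\{i,\dots,i'\}$ be an interval of the given partition. Call $\lambda$ *good* if $\min\{p^\lambda(i),1-p^\lambda(i')\}\ge\zeta$. On $I$, let $\bar h_a$ be the integral of $h_a^\lambda$ over the good $\lambda$.

If $\lambda$ is not good, flatness gives $m(p^\lambda(\theta))\le2\zeta$ throughout $I$. For fixed $\theta$, the measure of these $\lambda$ times $|p^1(\theta)-p^0(\theta)|$ is thus at most $4\zeta$. Omitting them loses at most $4\zeta u_a$ per step in (6).

Now let $\lambda$ be good. Consider a piece of length $l\ge2$, and choose $j$ with $4l\le2^j<8l$. Then $j\le L$, and all steps within distance $2d2^j$ of the piece lie in $I$. By flatness, any $q,q'\in[p^\lambda(i),p^\lambda(i')]$ satisfy $|q'-q|\le\kappa^2\bar m/2$.

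Since $e_1+\dots+e_{dj}\le d2^j$, the functions $\psi_0,\dots,\psi_{dj}$ take values in this range at all steps within distance $d2^j$ of the piece. All relevant coefficients $\omega$ in $M_1,\dots,M_{dj}$ therefore equal 1. On the piece, $M_1\cdots M_{dj}$ acts as a convolution. Up to a shift, its generating function is

$$\prod_{r=0}^{j-1}\Bigl(\frac{1+x^{2^r}}2\Bigr)^{2d}=\Bigl(\frac{1+x+\dots+x^{2^j-1}}{2^j}\Bigr)^{2d}.$$

This convolution is applied to a function of absolute value at most $2u_a$. Taking the difference of one uniform factor gives a sequence of 1-norm $2/2^j$. So the $d$-th differences of $h_a^\lambda$, and hence of $\bar h_a$, are at most $2u_a(2l)^{-d}$ in absolute value on the piece.

Let $P$ interpolate $\bar h_a$ at the first $\min\{d,l\}$ steps of the piece. Newton's remainder formula gives

$$|P-\bar h_a|\le\binom ld\,2u_a(2l)^{-d}\le2\zeta u_a.$$

On single steps take $P=\bar h_a$. Finally, set $h_a=(P+2\zeta u_a)/(1+4\zeta)$. Then $0\le h_a\le u_a$ and $|h_a-\bar h_a|\le4\zeta u_a$.

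The first claim of Lemma 4.1 now follows from (1), (4) and (6). The second follows from (8) and the last statement of Section 4.3. □

## 5 An approximation algorithm

**Theorem 5.1.** *Given a feasible instance of MPCF with fractional rates and free storage, one can compute in deterministic polynomial time a piecewise polynomial flow with horizon $T$, value at least $D$ and peak cost at most*

$$\min\{2\ln(T/\tau_0)+4,\ 6k\}\cdot\mathrm{OPT}.$$

*If there is no costly arc, the flow has peak cost zero.*

We first compute a schedule whose value falls short of $D$ by an exponentially small amount. We then remove the shortfall and restore flow conservation.

### 5.1 Finding the time grid

Set $\delta=8\zeta TU$ and $C^*=e^{4\varepsilon}\rho_0\,\mathrm{OPT}+6\zeta C$.

**Lemma 5.2.** *A piecewise polynomial schedule $h$ with $\operatorname{val}(h)\ge D-\delta$ and $c^{\max}(h)\le C^*$ can be computed in time polynomial in $N$, $d$ and $1/\varepsilon$.*

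*Proof.* Each node keeps a partition of $[0,T]$ into *cells* with integer endpoints, initially a single cell. For $a=(v,w)$, split $[0,T-\tau_a)$ at the cell endpoints of $v$ and at those of $w$ shifted by $-\tau_a$. Divide the resulting intervals into pieces as in Section 4. A schedule is *admissible* if it is polynomial of degree less than $d$ on each piece.

For a cell $I=[l,r]$, define

$$\chi_I^-(i)=\mathbb 1_{l<i<r}-\eta(\mathbb 1_{i\le l}+\zeta),\qquad\chi_I^+(i)=\mathbb 1_{l<i<r}-\eta(\mathbb 1_{i\ge r}+\zeta).$$

The function $\pi_v$ is flat on the steps of $I$ exactly if both $\mathbb E\chi_I^\pm(\beta_v)\le0$. Consider the LP

$$\begin{aligned}\min\quad&c^{\max}(h)&&&&(\mathrm P)\\ \text{s.t.}\quad&\langle\beta,h\rangle+\sum_{v\in V^\circ}\sum_{I,\pm}\nu_{v,I}^\pm\,\chi_I^\pm(\beta_v)\ge D-\delta&&\text{for all cuts }\beta\in\{0,\dots,T\}^V,\\ &h\text{ admissible},\quad\nu\ge0.\end{aligned}$$

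Its variables are the polynomial coefficients, the weights $\nu$ and a bound on the peak cost. The left-hand side of a cut constraint is a sum of univariate piecewise polynomials. Separating cut, capacity and cost constraints therefore reduces to minimising univariate polynomials over integer intervals, which is done by root isolation. By the equivalence of separation and optimisation [9], (P) is solvable in time polynomial in $N$, $d$, $1/\varepsilon$ and the number of pieces.

The optimum of (P) is at most $C^*$. Otherwise, Farkas' lemma gives a random cut $\pi$ such that all $\mathbb E\chi_I^\pm(\beta_v)\le0$, while $\langle\pi,h\rangle<D-\delta$ for every admissible $h$ with $c^{\max}(h)\le C^*$. The functions $\pi_s$ and $\pi_t$ are constant on the steps $0,\dots,T-1$, so they are flat too. This contradicts Lemma 4.1 for an optimal flow.

The weights determine which cells to refine. For a fixed node and the sign $-$, write $\nu_I$ for the weights and put

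$$W_I=\sum_{I'\text{ right of }I}\nu_{I'}+\zeta\sum_{I'}\nu_{I'}.$$

*Mark* $I$ if $\nu_I>\eta W_I/2$. For the sign $+$, exchange left and right. Let $\Gamma=O(d/\eta)$ be an integer with $(1+\eta/2)^\Gamma\ge2/\zeta$. Passing a marked cell multiplies $W_I$ by more than $1+\eta/2$, so at most $\Gamma$ cells are marked per node and sign.

> **Algorithm 1: Grid refinement**
>
> 1. Repeat $2n\Gamma L+1$ times: solve (P), and split every marked cell $[l,r]$ of length at least 2 at $\lfloor(l+r)/2\rfloor$.
> 2. On each arc, take the common refinement of the pieces used in all rounds.
> 3. Solve (P) on these pieces with $\nu=0$, and return the schedule.

Each round adds at most $2n\Gamma$ cells, so the running time is polynomial.

Suppose that the last LP has no solution of peak cost at most $C^*$. By Farkas' lemma, a single random cut $\pi$ satisfies $\langle\pi,h\rangle<D-\delta$ for all schedules of peak cost at most $C^*$ that are admissible in Step 3. These include the schedules found in all rounds.

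For a node $v$ and an interval $I=[l,r]$, put

$$q_I=\Pr[l<\beta_v<r],\qquad a_I^-=\Pr[\beta_v\le l]+\zeta,\qquad a_I^+=\Pr[\beta_v\ge r]+\zeta.$$

Call the triple $(v,I,\pm)$ *heavy* if $q_I>\eta a_I^\pm/2$. Its interval then has length at least 2. Along non-overlapping heavy intervals of one node and sign, the numbers $a_I^\pm\in[\zeta,2]$ grow by factors above $1+\eta/2$. So there are at most $\Gamma$ of them at each of the $L$ levels of bisection, and at most $2n\Gamma L$ heavy triples overall.

Now consider any round. Averaging its cut constraints over $\pi$ shows that, for some node and sign,

$$\sum_I\nu_Iq_I>\eta\sum_I\nu_Ia_I.$$

Exchanging the order of summation gives $\sum_Iq_IW_I\le\sum_I\nu_Ia_I$. The cells not marked for this sign therefore contribute at most $\frac\eta2\sum_I\nu_Ia_I$ to the left-hand side. Hence some marked cell is heavy.

That cell is split and never occurs again. Every round thus uses a new heavy triple, but there are more rounds than heavy triples. This contradiction proves the lemma. □

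### 5.2 Meeting the demand exactly

**Lemma 5.3.** *From the instance, one can compute in polynomial time a number $\Lambda\ge1$ with the following property. Given a piecewise polynomial schedule $h$ with $\operatorname{val}(h)\ge D-\delta$, where $\delta\le1/\Lambda$, one can compute in polynomial time a piecewise polynomial schedule $h'\le h+\Lambda\delta$ with $\operatorname{val}(h')\ge D$.*

*Proof.* If $D<D^{\max}$, give weight $1-\delta$ to $h$ and weight $\delta$ to a maximum temporally repeated flow. By concavity, the combination has value at least $(1-\delta)(D-\delta)+\delta(D+1)\ge D$.

Let $D=D^{\max}$. The *gap* of $a=(v,w)$ in a cut is $\sigma_a=\beta_w-\tau_a-\beta_v$. By [8] and LP duality,

$$D=\max_x\Bigl(T|x|-\sum_a\tau_ax_a\Bigr)=\min_\beta\sum_au_a(\sigma_a)_+,$$

where $x$ ranges over static $s$-$t$ flows with $0\le x\le u$. Compute $x$ in the relative interior of the optimal face, and call $a$ *open* if $0<x_a<u_a$.

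The set $\mathcal K$ of optimal cuts is given by $\sigma_a\le0$ for $x_a<u_a$ and $\sigma_a\ge0$ for $x_a>0$. It has the following properties.

- It lies in $[-nT-D,\,nT+D]^V$, because every node is reachable from $s$ and can reach $t$.
- As it is defined by integral difference constraints, it is closed under the roundings $\beta\mapsto\lfloor\beta+\vartheta\rfloor$ for $0\le\vartheta<1$. It also has an integral least element $\alpha^-$ and an integral greatest element $\alpha^+$.
- In its relative interior, all arcs that are not open have nonzero gap. This is strict complementarity [16, Section 7.9].

Put $I_v=[\alpha_v^-,\alpha_v^+]$. We first correct $h$ on the optimal cuts, and then create a surplus on the remaining cuts.

*Correcting the optimal cuts.* For integral $\beta\in\mathcal K$, the difference $D-\langle\beta,h\rangle$ is the sum of $|h_a-x_a|$ over all arcs $a=(v,w)$ and all steps between $\beta_v$ and $\beta_w-\tau_a$. This sum lies in $[0,\delta]$, which has two consequences.

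First, every integer in $I_v$ occurs as $\beta_v$ in such a cut. So $\operatorname{ex}_h(v,\cdot)$ is within $\delta$ of its minimum throughout $I_v$, for each $v\in V^\circ$.

Second, if $a=(v,w)$ is not open, then $|h_a-x_a|\le\delta$ on all steps in $I_v$ and in $I_w-\tau_a$. To see this, choose a cut in the relative interior of $\mathcal K$ for which $\beta_v$, respectively $\beta_w-\tau_a$, is the midpoint of the step. The gap is nonzero, so a suitable rounding places the whole step between its ends.

On each arc that is not open, reset the rate to $x_a$ on these steps and on the steps between $\alpha_v^-$ and $\alpha_w^--\tau_a$. For now, we allow rates outside $[0,T-\tau_a)$. In each step of $I_v$, the net inflow at $v$ then has absolute value at most $(|A|+1)\delta$.

Consider a connected component of the undirected graph formed by $V$ and the open arcs. Its intervals $I_v$ are translates of each other. They are single points if the component contains $s$ or $t$. Otherwise, the net inflows in corresponding steps sum to zero, because open arcs cancel and all other arcs carry $x$. We cancel these net inflows along a spanning tree of the component.

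The result $\bar h$ is piecewise polynomial and differs from $h$ by at most $n(|A|+1)\delta$. Its excess is constant on each $I_v$, and $\langle\alpha^-,\bar h\rangle=D$. All changes occur within $O(nT+D)$ steps. Consequently, for some $\delta'=2^{\operatorname{poly}(N)}\delta$, we have $|\bar h-h|\le\delta'$ and

$$\langle\beta,\bar h\rangle\ge D-\delta'\sum_v\operatorname{dist}(\beta_v,I_v)\tag{10}$$

for all integral cuts. Only open arcs can violate $0\le\bar h_a\le u_a$.

*Creating a surplus.* Each $v\in V^\circ$ is reachable from $\{s,t\}$ by a simple path in the residual network of $x$ whose arcs have zero gap in $\alpha^+$. Otherwise, $\alpha^+$ could be raised on the unreachable nodes. Similarly, $v$ reaches $\{s,t\}$ by a simple residual path with zero gaps in $\alpha^-$.

Let $\omega$ be the least positive number among all $x_a$ and $u_a-x_a$, divided by $2n+1$. Start with the constant rates $x$ on $\mathbb R$. For each $v$, augment by $\omega$ along its first path, changing an arc with tail $v'$ at all times from $\alpha_{v'}^+$ on. Also augment along its second path, at all times before $\alpha_{v'}^-$.

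The contributions to $\langle\beta,\cdot\rangle$ telescope to $\omega(\beta_v-\alpha_v^+)_+$ and $\omega(\alpha_v^--\beta_v)_+$. The resulting rates $h^\circ$ thus satisfy

$$\langle\beta,h^\circ\rangle=D+\omega\sum_v\operatorname{dist}(\beta_v,I_v).\tag{11}$$

They lie in $[0,u_a]$ on all arcs, and in $[\omega,u_a-\omega]$ on open arcs.

Take $\Lambda=2^{\operatorname{poly}(N)}$ large enough that $\vartheta=\delta'/\omega\le1$ and $\delta'+\vartheta U\le\Lambda\delta$. Then $h'=(1-\vartheta)\bar h+\vartheta h^\circ$ has rates in $[0,u_a]$. By (10) and (11), $\langle\beta,h'\rangle\ge D$ for all integral cuts. Finally, delete the rates outside $[0,T-\tau_a)$. They count only negatively in cuts from $\{0,\dots,T\}^V$, so $\operatorname{val}(h')\ge D$. □

### 5.3 Restoring flow conservation

**Lemma 5.4.** *Given a piecewise polynomial schedule $h$, one can compute in polynomial time a piecewise polynomial flow $f\le h$ with $|f|\ge\operatorname{val}(h)$.*

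*Proof.* For $v\in V^\circ$, let $q_v=-\min_\theta\operatorname{ex}_h(v,\theta)\ge0$ be its *shortage*, and put $q=\sum_vq_v$. If $q>0$, we remove the shortages by deleting the earliest departures at each node.

Let $g_a(x)$ be the amount sent into $a\in\delta^+(v)$ among the first $x$ units leaving $v$. If $x$ exceeds the total outflow, assign the remainder to an auxiliary arc $(v,t)$. Add further auxiliary arcs $(t,v)$ with $g_{(t,v)}(x)=xq_v/q$. We seek $x\ge0$ on $V\setminus\{s\}$ with $x_t=q$ and

$$x_w=\sum_{a=(v,w),\ v\ne s}g_a(x_v)\qquad\text{for all }w\ne s.\tag{12}$$

Given such a vector, delete the first $x_v$ units leaving each $v\in V^\circ$, or all of them if there are fewer. Then average over steps. Node $v$ loses exactly $x_v-q_v$ units of inflow. Its old cumulative outflow and inflow satisfy $\mathrm{Out}\le\mathrm{In}+q_v$, so

$$(\mathrm{Out}-x_v)_+\le\bigl(\mathrm{In}-(x_v-q_v)\bigr)_+.$$

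The new excess is therefore nonnegative. The sink loses at most $q$, so it still receives at least $\operatorname{val}(h)$.

*Solving (12).* Split the range of each $x_v$ into polynomially many *windows* such that, within a window, each slope $g_a'$ differs from its initial value $P_a$ by at most $P_a/(8n)$. For this it suffices that every rate is either zero throughout or varies by a factor of at most $1+1/(24n)$. Such a division can be computed because each polynomial has few monotone stretches, and its nonzero values on steps lie between $2^{-\mathrm{poly}}$ and $u_a$. The last window of $v\in V^\circ$ is unbounded and uses only its auxiliary arc. The only window of $t$ is $[0,q]$.

Starting from $x=0$, we increase $x$ in phases and maintain (12). Each phase exhausts a bounded window, and we stop when $x_t=q$.

In a phase, call an arc *active* if $P_a>0$ in the current window of its tail. Choose a strongly connected component $Z$ of the active arcs that no active arc leaves. It contains a node with a bounded window, since nodes with unbounded windows point to $t$. Extend each $g_a$ from its current window to $\mathbb R$ with slope $P_a$, and write

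$$g_a(x_v+e)-g_a(x_v)=P_ae+r_a(e).$$

The function $r_a$ is $P_a/(8n)$-Lipschitz, and these functions sum to zero over the arcs leaving a node. An increment $e\in\mathbb R^Z$ preserves (12) for the extended functions if

$$e_w-\sum_{a=(v,w)}P_ae_v=\sum_{a=(v,w)}r_a(e_v)\qquad(w\in Z),\tag{13}$$

where the sums run over active arcs in $Z$.

We claim that (13) has a unique solution once one coordinate is prescribed. Let $\mu>0$ be a stationary vector of the irreducible stochastic matrix $P$ on $Z$, and let $\|e\|=\max_v|e_v|/\mu_v$. Insert $e$ on the right of (13), and solve the linear system on the left for $e'$ with the prescribed coordinate. This is possible because the right-hand sides sum to zero.

For two inputs with difference $\Delta e$, let $y_v=\Delta e'_v/\mu_v$. Let $S$ be a proper nonempty superlevel set of $y$. The numbers $\mu_vP_a$ form a circulation, which sends the same amount $\phi>0$ into and out of $S$. Summing the differences of the equations over $S$ gives

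$$\phi\Bigl(\min_Sy-\max_{Z\setminus S}y\Bigr)\le2\phi\,\frac{\|\Delta e\|}{8n}.$$

As $y$ vanishes at the prescribed coordinate, $\|\Delta e'\|\le\|\Delta e\|/4$. The map $e\mapsto e'$ is thus a contraction, which proves the claim.

The fixed point solves a nonsingular rational linear system made of linear pieces of the $g_a$. It can therefore be recovered exactly by polynomially many iterations followed by continued fractions [9].

The difference of two solutions of (13) is stationary for the irreducible stochastic matrix of secant slopes. It is therefore positive everywhere, negative everywhere or zero, so the solutions are totally ordered. For each node of $Z$ with a bounded window, compute the solution that takes it to the end of that window. The smallest of these is positive, since $e=0$ is a solution. It stays within all windows and exhausts one. Adding it to $x$ completes the phase.

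Each phase expresses the new $x$ as an affine function of the old one. The coefficients have polynomial length and come from the window ends and the linear pieces of the $g_a$. Hence the common denominator grows by only polynomially many bits per phase.

*Removing leftover flow.* Let $h$ now denote the schedule with nonnegative excesses. Reverse all arcs, exchange $s$ and $t$, and set $\hat h_a(\theta)=h_a(T-\tau_a-\theta)$ for real $\theta$. Then

$$\operatorname{ex}_{\hat h}(v,T-\theta)=\operatorname{ex}_h(v,\theta)-\operatorname{ex}_h(v,T).$$

So $\hat h$ has shortages $q_v=\operatorname{ex}_h(v,T)$, and $\operatorname{val}(\hat h)=\operatorname{ex}_h(t,T)$. Apply the procedure to $\hat h$.

This time the total outflow of $v$ equals its total inflow plus $q_v$, which is at least $x_v$ by (12). Exactly $x_v$ units of outflow are therefore deleted, and the final excess becomes zero. The result is a flow, and so is its reversal. □

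### 5.4 Proof of Theorem 5.1

If the demand can be met without costly arcs, the algorithm of Ford and Fulkerson finds a flow of peak cost zero. Otherwise, at most $D-1$ units can avoid these arcs. Every feasible flow then satisfies

$$\int_0^Tc(f,\theta)\,\mathrm d\theta=\sum_ac_a\tau_a\int f_a\ge1,$$

so $\mathrm{OPT}\ge1/T$.

Set $\varepsilon=1/(160|A|)$. Since $\rho_0\le\rho-\frac12$ and $\rho_0\le5|A|$, we have $e^{4\varepsilon}\rho_0\le\rho-\frac14$. Choose $d$ polynomial in $N$ such that

$$\delta\le1/\Lambda,\qquad(6\zeta+\Lambda\delta)\,C\le1/(4T).$$

This is possible because $\Lambda$ does not depend on $d$. Applying Lemmas 5.2, 5.3 and 5.4 in turn gives a flow of value at least $D$ with peak cost at most

$$\Bigl(\rho-\frac14\Bigr)\mathrm{OPT}+\frac1{4T}\le\rho\,\mathrm{OPT}.\qquad\square$$

The same algorithm handles several resources at once.

**Corollary 5.5.** *In the same model, let cost vectors $c^1,\dots,c^r$, each with a costly arc, and budgets $B_1,\dots,B_r\in\mathbb N$ be given. Let $\rho_i$ be the ratio of Theorem 5.1 for $c^i$. If some flow of value $D$ has peak cost at most $B_i$ under every $c^i$, then one can compute in polynomial time a flow of value at least $D$ with peak cost at most $\rho_iB_i$ under every $c^i$.*

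*Proof.* In (P), minimise the largest ratio of the $i$-th peak cost to $\rho_iB_i$. The schedule of Lemma 4.1 does not depend on the costs. Its objective value is therefore at most $1-1/(24|A|)$, plus a term proportional to $\zeta$. For a sufficiently large polynomial $d$, the margin absorbs this term and the error of Lemma 5.3. □

Taking one cost vector per arc gives a factor of 6 for bridge capacities, which bound the load of each arc [13]. The horizon, the demand and the ordinary capacities are again respected exactly.

## 6 Conclusion

We showed that MPCF with fractional rates and free storage can be approximated within $\min\{2\ln(T/\tau_0)+4,\,6k\}$ in polynomial time. Efficient algorithms for the peak cost therefore need not accept the linear loss of temporally repeated flows. We also ruled out an FPTAS unless $\mathcal P=\mathcal{NP}$.

These bounds do not match, and a constant-factor approximation remains possible. Our algorithm uses the ellipsoid method and polynomials of high degree, so it is not intended for direct practical use. Further questions are whether piecewise constant rates achieve the same guarantee in polynomial time, and whether storage can be avoided.
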